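# The Computational Price of Rationality in Inverse Game Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the data needed to learn linear rewards from competitive play in polynomial time depends on the players' rationality parameter η. The players follow the quantal response equilibrium of a zero-sum game, and each game may be seen only once. For matrix games, the sample size grows at most logarithmically in η when time is unlimited. In polynomial time, it grows like η for predicting play, and like η² for finding a reward that reproduces the play. We give algorithms attaining both exponents, with no identifiability or coverage condition. The exponents are optimal if, respectively, learning parity with noise is hard and NP ≠ RP. For Markov games with known dynamics, no polynomial-time algorithm learns from demonstrations if one-way functions exist, even when η = 1. Letting the learner play against each demonstrator restores polynomial time, again with the optimal exponent 2.

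## 1 Introduction

Inverse reinforcement learning seeks the reward behind observed behavior. For a single agent, entropy regularization turns this task into a convex program (Ziebart et al., 2008). For two competing agents, each player's choice probabilities depend on the opponent's mixed strategy, which the observer never sees, and the likelihood is no longer concave.

Liao et al. (2026) handle zero-sum games in two steps. They estimate the quantal response equilibrium (QRE), and then solve the equilibrium conditions as a linear system in the reward parameter. Three difficulties remain. (i) The first step needs repeated visits to each state, or a separate parametric model of the equilibrium. (ii) The bounds depend on the conditioning of the system and on the smallest equilibrium probability, which can be exponentially small in η. (iii) In Markov games, the transitions must be linear in the reward features.

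All three difficulties disappear if running time is ignored (Propositions 2.3 and 3.1). The central question is therefore what can be learned efficiently, and from how much data.

### 1.1 Motivating Applications

**Markets.** Costs and demand change between encounters, so an analyst sees one pair of decisions per game. Forecasting the next decisions requires a predictor. Explaining them requires a reward.

**Security.** Skilled attackers and defenders are deterred by contingencies that never appear in the logs. An analyst can either study the logs or run exercises against each side.

### 1.2 Major Contributions

We call a learner a *predictor* if it outputs strategies, and a *decoder* if it outputs a reward whose QRE matches the play. The table shows how the sample size depends on η, with polynomial factors in the size of the game suppressed.

| Observed play | Unlimited time | Efficient predictor | Efficient decoder |
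|---|---|---|---|
| Matrix games | $O(\log\eta)$ | $\eta^{1\pm o(1)}$ | $\eta^{2\pm o(1)}$ |
| Markov games | $O(\log\eta)$ | impossible, even at $\eta=1$ | impossible, even at $\eta=1$ |

- **Efficient algorithms.** With $d$ features and $N$ samples, we decode matrix games with squared error $\tilde O(\eta^2d/N)$ and predict them with squared error $\tilde O(\eta d^2/N)$ (Theorems 2.5 and 2.6). Both guarantees also hold online, for adversarially chosen games.
- **Matching lower bounds.** Neither exponent of η can be lowered, under standard complexity assumptions (Theorems 2.7 and 2.9). The bound for decoders already holds for one fixed game, which is the static model of Liao et al.
- **Watching versus playing.** Learning Markov games from demonstrations is as hard as breaking pseudorandom functions (Theorem 3.2). A learner that plays against the demonstrators, without seeing rewards, decodes efficiently under arbitrary known dynamics (Theorem 3.3).

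### 1.3 Related Work

**Inverse Game Theory.** The closest work is Liao et al. (2026), which lists online learning as an open direction. Virk et al. (2025) extend its two-step method to unknown η. Barbara et al. (2026) give minimax rates for the set of payoffs consistent with one repeatedly observed Nash equilibrium. These works do not study computational limits. Ling et al. (2018) fit contextual games by gradient descent on a nonconvex likelihood. Goktas et al. (2024) give polynomial-time inversion with oracle access to the equilibrium, and reach stationary points when only sampled histories are available.

**Hardness and Interaction.** Aswani et al. (2018) show that fitting an optimization model to arbitrary noisy data is NP-hard. Our data come from a correctly specified model, and we locate the sample size at which hardness ends. Gaps between proper and improper learning go back to Pitt and Valiant (1988). Freihaut et al. (2025) show that interaction helps statistically when the goal is an unexploitable imitation. Our separation is computational, and its lower bound applies even to predicting the demonstrations themselves.

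**Borrowed Techniques.** Wang and Klabjan (2018) proposed updating rewards by pitting the experts against the current equilibrium. Our decoders move in that direction, using the online Newton step (Hazan et al., 2007). We supply the identities and variance bounds that prove global convergence, in the spirit of GLMtron (Kakade et al., 2011). Our predictor uses defensive forecasting (Vovk et al., 2005) through expected variational inequalities (Zhang et al., 2025), as in Farina and Perdomo (2026). Its new ingredient is the test function (2.3). Our hard Markov game adapts the debate game of Irving et al. (2018).

**Paper Organization.** Section 2 treats matrix games, Section 3 treats Markov games, and Section 4 concludes. The appendices contain the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $\|w\|_z^2=\sum_iz_iw_i^2$. Entropy, total variation and Kullback–Leibler divergence are $\mathcal H$, TV and KL. A distribution in place of an action denotes an average, as in $\phi(\mu,b)=\sum_a\mu(a)\phi(a,b)$.

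## 2 Entropy-Regularized Zero-Sum Matrix Games

### 2.1 Problem Formulation

Let $m,n\ge2$ and $\eta\ge1$. The QRE of $Q\in\mathbb R^{m\times n}$ (McKelvey and Palfrey, 1995) is the unique saddle point of
$$\max_\mu\min_\nu\ \eta\,\mu^\top Q\nu+\mathcal H(\mu)-\mathcal H(\nu).$$

**Assumption 2.1 (Linear payoffs).** A game is an observed array $\phi:[m]\times[n]\to\mathbb R^d$ with $\|\phi(a,b)\|\le1$. Its payoff under $\theta$ is $Q_\theta=\langle\phi,\theta\rangle$. The unknown parameter satisfies $\|\theta^*\|\le1$.

Other norm bounds can be absorbed into η. Let $z_\theta=(\mu_\theta,\nu_\theta)\in\mathbb R^{m+n}$ be the QRE of $Q_\theta$, and put $P_\theta=\mu_\theta\otimes\nu_\theta$. A star refers to $\theta^*$.

The data are games $\phi_1,\dots,\phi_N$ drawn independently from an unknown distribution $\rho$. Each comes with one action pair $(a_t,b_t)$ drawn from its true QRE. A point mass $\rho$ gives the static model of Liao et al. (2026).

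**Definition 2.2 (Learners and risk).** A *predictor* receives the data and a fresh game $\phi\sim\rho$, and outputs a strategy pair with joint law $\widehat P$. A *decoder* receives the data and outputs $\widehat\theta$, and we set $\widehat P=P_{\widehat\theta}$ on the fresh game. The *risk* is $\mathbb E\,\mathrm{TV}^2(\widehat P,P_*)$. A learner *succeeds* if its risk is at most $10^{-3}$ for all $\rho$ and $\theta^*$. It is *efficient* if it runs in randomized time polynomial in η and the input length.

For a fixed game, a parameter has zero risk exactly when it induces the true QRE, so identifiability is not needed.

We use the skew-symmetric matrix and the symmetrized divergence
$$K_\theta=\eta\begin{pmatrix}0&-Q_\theta\\Q_\theta^\top&0\end{pmatrix},\qquad D(z,z')=\langle z-z',\log z-\log z'\rangle .$$
Write $u\equiv v$ if $u-v$ is constant on each player's block of coordinates. The QRE is characterized by
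$$\log z_\theta+K_\theta z_\theta\equiv0.\tag{2.1}$$
By Pinsker's inequality, the squared TV distance between the joint laws of $z$ and $z'$ is at most $D(z,z')/4$.

**Proposition 2.3 (Unlimited time).** There is a decoder with risk at most $2(1+d\log(3N\eta))/N$.

*Proof.* This is the case $H=1$ of Proposition 3.1. ∎

### 2.2 Efficient Decoding

The following identity sharpens the usual monotonicity argument for zero-sum games. It expresses the divergence between two equilibria in a form that is linear in each of them.

**Lemma 2.4 (Cross-play identity).** If $z=(\mu,\nu)$ and $z'=(\mu',\nu')$ are the QREs of $Q$ and $Q'$, then
$$D(z,z')=\eta\big[(Q-Q')(\mu,\nu')-(Q-Q')(\mu',\nu)\big].$$

*Proof.* Let $K,K'$ be the corresponding skew-symmetric matrices. By (2.1),
$$D(z,z')=\langle z-z',K'z'-Kz\rangle=\langle z',(K-K')z\rangle. \qquad ∎$$

One observed action pair therefore gives an unbiased estimate of a vector whose inner product with $\theta-\theta^*$ is $D(z_\theta,z^*)$.

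**Algorithm 1 (Cross-play decoder).** Set $\kappa=80\eta^2$, $\theta_1=0$ and $A_0=I$. For $t=1,\dots,N$:

1. Compute the QRE $z_t=(\mu_t,\nu_t)$ of game $\phi_t$ under $\theta_t$.
2. Set $g_t=\eta[\phi_t(\mu_t,b_t)-\phi_t(a_t,\nu_t)]$.
3. With $\Pi_t$ the projection onto the unit ball in the norm $(x^\top A_tx)^{1/2}$, update
$$A_t=A_{t-1}+g_tg_t^\top/\kappa^2,\qquad\theta_{t+1}=\Pi_t(\theta_t-A_t^{-1}g_t/\kappa).\tag{2.2}$$

Output $\theta_t$ for a uniformly random $t\in[N]$.

**Theorem 2.5 (Decoding error).** For any adaptively chosen sequence of games, Algorithm 1 satisfies
$$\sum_{t=1}^N\mathbb E\,D(z_t,z_t^*)\le80\eta^2(1+d\log(1+N)).$$
For i.i.d. games, it is an efficient decoder with risk $O(\eta^2d\log(1+N)/N)$.

*Proof.* Given in Appendix A.1. ∎

The bound does not involve the number of actions, the smallest equilibrium probability, or a condition number.

### 2.3 Efficient Prediction

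The factor η² comes from the variance of the residual $\log z+K_*z$, which can be of order $\eta^2D(z,z^*)$. A large residual is itself evidence that $z$ is wrong. We add two terms that detect it, so that the signal grows along with the variance.

Put $B=2\eta+\log(mn)$, and let $Z$ be the set of strategy pairs with all entries at least $e^{-B}$. It contains $z^*$. Let $C_z$ subtract from each block of a vector its mean under the corresponding strategy in $z$. Write $K_j$ for $K_\theta$ at the $j$th basis vector, and set $K_0=0$. Define $r_0=C_z\log z$ and $r_j=C_zK_jz$ for $j\in[d]$. For $0\le i,j\le d$, define
$$w_{ij}(z)=\mathbf 1\{i=0\}\,r_j+\frac{K_i^\top(z\odot r_j)}{2B}-\frac{r_i\odot r_j}{8B}.\tag{2.3}$$
With $p=(d+1)^2$ and $W\in\mathbb R^p$, put $F_W=\frac1{64B}\sum_{i,j}W_{ij}w_{ij}$. These objects depend on the current game.

**Algorithm 2 (Defensive predictor).** Set $A_0=pI$ and $v_0=0\in\mathbb R^p$. For $t=1,\dots,N$:

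1. Receive $\phi_t$ and set $W_t=A_{t-1}^{-1}v_{t-1}$.
2. Use projected gradient steps along $-F_{W_t}$ to find $z^1,\dots,z^M\in Z$ with
$$\frac1M\sum_{k=1}^M\langle z^k-z',F_{W_t}(z^k)\rangle\le\frac1N\quad\text{for all }z'\in Z.\tag{2.4}$$
3. Predict $\widehat z_t=\frac1M\sum_kz^k$. Observe the pair of indicator vectors $y_t=(e_{a_t},e_{b_t})$.
4. Set $(g_t)_{ij}=\frac1{64BM}\sum_k\langle z^k-y_t,w_{ij}(z^k)\rangle$. Update $v_t=v_{t-1}+g_t$ and $A_t=A_{t-1}+g_tg_t^\top$.

For a fresh game, predict with $W_t$ for a uniformly random $t\in[N]$.

**Theorem 2.6 (Prediction error).** For any adaptively chosen sequence of games, Algorithm 2 satisfies
$$\sum_{t=1}^N\mathbb E\,D(\widehat z_t,z_t^*)\le128\,(2\eta+\log(mn))\,(d+1)^2\,(3+\log(1+N)).$$
For i.i.d. games, it is an efficient predictor with risk $\tilde O(\eta d^2/N)$.

*Proof.* Given in Appendix A.2. ∎

**Remark (Precision).** We describe the algorithms in exact arithmetic. A QRE can be computed to accuracy δ in time polynomial in $m,n,\eta$ and $\log(1/\delta)$ (Cen et al., 2021). Each proof sums one inequality per round, so sufficiently small inverse-polynomial numerical errors add only $O(1)$ to the cumulative bounds.

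### 2.4 Matching Lower Bounds

**Theorem 2.7 (The exponent 2 is optimal for decoding).** Fix $c>0$ and $\alpha\in(0,1)$. Unless NP = RP, no efficient decoder succeeds with $\lceil(mnd)^c\eta^{2-\alpha}\rceil$ samples for all $m,n,d,\eta$. This holds even when $\rho$ is a point mass and the output $\widehat\theta$ is unconstrained.

*Proof.* Given in Appendix A.4. ∎

In a fixed game, empirical frequencies predict the play from $O(m+n)$ samples. The difficulty lies entirely in finding a reward that produces that play.

**Assumption 2.8 (Learning parity with noise; Blum et al., 1993).** Let $\xi\in\{\pm1\}^k$ be uniform. A sample consists of a uniform $x\in\{0,1\}^k$ and the label $\prod_{j:x_j=1}\xi_j$, flipped with probability $\gamma=1/(1+e^2)$. No polynomial-time algorithm distinguishes polynomially many such samples from samples with uniform labels with non-negligible advantage.

This follows from the usual assumption at noise rate $0.1$, by adding noise.

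**Theorem 2.9 (The exponent 1 is optimal for prediction).** Fix $c>0$ and $\alpha\in(0,1)$. Under Assumption 2.8, no efficient predictor succeeds with $\lceil(mnd)^c\eta^{1-\alpha}\rceil$ samples for all $m,n,d,\eta$.

*Proof.* Given in Appendix A.5. ∎

Both constructions hide information in small biases of nearly uniform strategies. Up to factors depending on the size of the game, biases of order $1/\eta$ can enforce quadratic equations on θ. Biases of order $1/\sqrt\eta$ can carry out a computation whose result is visible. Detecting these biases takes about η² and η samples, respectively.

## 3 Entropy-Regularized Zero-Sum Markov Games

### 3.1 Background and Problem Formulation

A game now consists of $S$ states, a start state $s_1$, a horizon $H$, transition kernels $\mathbb P_h$, and features with $\|\phi_h(s,a,b)\|\le1$. All of these are given as tables, and the transitions are arbitrary. The reward is $\langle\phi_h,\theta^*\rangle$, with $\|\theta^*\|\le1$.

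Put $\Omega(\mu,\nu)=\mathcal H(\mu)-\mathcal H(\nu)-\log(m/n)$ and $V_{H+1}^\theta=0$. Define the values, scaled by η, through
$$Q_h^\theta=\eta\langle\phi_h,\theta\rangle+\mathbb P_hV_{h+1}^\theta,\qquad V_h^\theta(s)=\max_\mu\min_\nu\{Q_h^\theta(s,\mu,\nu)+\Omega(\mu,\nu)\}.$$
The saddle points form the QRE, which is computed by backward induction. The constant in Ω does not affect them, and it makes all values vanish at $\theta=0$. Since max–min is nonexpansive,
$$\|Q_h^\theta-Q_h^{\theta'}\|_\infty,\ \|V_h^\theta-V_h^{\theta'}\|_\infty\le\eta H\|\theta-\theta'\|.\tag{3.1}$$

Now $P_\theta$ denotes the law of a whole trajectory, and a predictor outputs a pair of policies. Definition 2.2 is otherwise unchanged. Drawing games from ρ amounts to having one large Markov game with a random start.

### 3.2 Learning from Demonstrations

Here each sampled game comes with one trajectory drawn from $P_*$.

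**Proposition 3.1 (Unlimited time).** There is a decoder with risk at most $2(1+d\log(3N\eta H^2))/N$.

*Proof.* Given in Appendix B.1. ∎

**Theorem 3.2 (Hardness of learning from demonstrations).** If one-way functions exist, no efficient predictor, and hence no efficient decoder, succeeds with $\mathrm{poly}(S,H,d)$ demonstrations. This holds for $\eta=1$, $m=n=2$, and deterministic turn-based games.

*Proof.* Given in Appendix B.2. ∎

With linear transitions, as assumed by Liao et al., each $Q_h^*$ is linear in the features and Section 2 applies step by step. Theorem 3.2 shows that linear rewards alone are not enough, even with full knowledge of the dynamics.

### 3.3 Learning by Sparring

In a *sparring round*, the learner sees a game and chooses policies $(\mu,\nu)$. It then observes one trajectory $(s_h,a_h,b_h)_h$ of $(\mu,\nu^*)$ and one trajectory $(s_h',a_h',b_h')_h$ of $(\mu^*,\nu)$. The demonstrators keep their equilibrium policies, and no rewards are revealed.

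**Algorithm 3 (Sparring decoder).** Run Algorithm 1 with $\kappa=144\eta^2H^4$, replacing steps 1 and 2 as follows.

1. Compute the QRE $(\mu,\nu)$ of the current game under $\theta_t$. Compute its expected future features $\psi_h(s,a,b)=\phi_h(s,a,b)+\mathbb P_h\psi_{h+1}(s,a,b)$, where $\psi_h(s)=\psi_h(s,\mu,\nu)$ and $\psi_{H+1}=0$. Policies are evaluated at the displayed step and state.
2. Spar with $(\mu,\nu)$ and set
$$g_t=\eta\sum_{h=1}^H[\psi_h(s_h,\mu,b_h)-\psi_h(s_h)]-\eta\sum_{h=1}^H[\psi_h(s_h',a_h',\nu)-\psi_h(s_h')].$$

**Theorem 3.3 (Decoding by sparring).** For any adaptively chosen sequence of Markov games, Algorithm 3 satisfies
$$\sum_{t=1}^N\mathbb E\,\mathrm{TV}^2(P_{\theta_t},P_*)\le72\eta^2H^4(1+d\log(1+N)),$$
where the laws in term $t$ refer to game $t$. For i.i.d. games, it is an efficient decoder with risk $\tilde O(\eta^2H^4d/N)$.

*Proof.* Given in Appendix B.3. ∎

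The bound is independent of $S$, $m$ and $n$. When $H=1$, one demonstration simulates one sparring round, so Theorem 2.7 shows that the exponent 2 is optimal here too.

## 4 Conclusion

More rational players are barely harder to learn from statistically, but they are much harder to learn from efficiently. In matrix games, the cost has exponent 1 for prediction and exponent 2 for reward recovery. In Markov games, efficient learning is impossible from demonstrations and possible through play.

The lower bounds are conditional on the stated complexity assumptions. The upper bounds assume a correctly specified model and known transitions. We have not optimized the powers of $d$ and $H$. For prediction with sparring, we only know that the exponent of η lies between 1 and 2.

## A Proofs for Matrix Games

Fix a game and a positive strategy pair $z=(\mu,\nu)$. Write $\ell=\log z-\log z^*$ and $D=D(z,z^*)$. Let $y=(e_a,e_b)$ be the observation, so $\mathbb Ey=z^*$. We use four facts.

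By (2.1) and skew-symmetry,
$$\log z+K_*z\equiv\ell+K_*(z-z^*),\qquad\langle z-z^*,\ell+K_*(z-z^*)\rangle=D.\tag{A.1}$$
Lemma C.1, applied to both players in both directions, gives
$$\|\ell\|_z^2+\|\ell\|_{z^*}^2\le(2+\|\ell\|_\infty)D.\tag{A.2}$$
For a fixed vector $w$, the quantity $\langle z-y,w\rangle$ is a sum of two averages and two sampled entries. Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\langle z-y,w\rangle^2\le4(\|w\|_z^2+\|w\|_{z^*}^2).\tag{A.3}$$
Finally, for $\|\theta\|\le1$ and a vector $v$ with blocks $v',v''$,
$$\|K_\theta v\|_\infty\le\eta\max\{\|v'\|_1,\|v''\|_1\}.\tag{A.4}$$

### A.1 Proof of Theorem 2.5

Condition on the past and on $\phi_t$, and take $z=z_t$. By skew-symmetry, (2.1) and (A.1),
$$X:=\langle\theta_t-\theta^*,g_t\rangle=\langle y-z,(K_{\theta_t}-K_*)z\rangle=\langle z-y,\ell+K_*(z-z^*)\rangle .$$
Hence $\mathbb EX=D$.

Every QRE probability is within a factor $e^{2\eta}$ of uniform, so $\|\ell\|_\infty\le4\eta$. By (A.4) and Pinsker's inequality, $\|K_*(z-z^*)\|_\infty^2\le\eta^2D$. The vector $z+z^*$ has total mass 4, so (A.2) and (A.3) give
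$$\mathbb EX^2\le4[2(2+4\eta)D+8\eta^2D]\le80\eta^2D.$$
Since $\|g_t\|\le2\eta\le\kappa$, Lemma C.2 gives the cumulative bound. For i.i.d. games, $\phi_t$ is independent of $\theta_t$, so the risk is at most that bound divided by $4N$. ∎

### A.2 Proof of Theorem 2.6

**Step I: Running time.** Each $r_j$ satisfies $\|r_j\|_\infty\le B$. By (A.4), $\|w_{ij}\|_\infty\le2B$. It follows that $\|g_t\|^2\le p$, $\|W_t\|_1\le N$, and $\|F_{W_t}(z)\|\le N\sqrt{m+n}$.

On a convex set of diameter at most 2, $M$ steps of online gradient descent have average regret at most $2L/\sqrt M$ against any vectors of norm at most $L$ (Zinkevich, 2003, with step size $2/(L\sqrt M)$). The left side of (2.4) is such an average regret. Thus $M=4(m+n)N^4$ suffices.

**Step II: The true test detects every error.** Put $\bar\theta=(1,\theta^*)$ and $W^*_{ij}=\bar\theta_i\bar\theta_j$, so $\|W^*\|^2\le4$. We claim that, for every $z\in Z$, the variable $Y=\langle z-y,F_{W^*}(z)\rangle$ satisfies
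$$\mathbb E[2Y-Y^2]\ge\frac{D(z,z^*)}{64B}.\tag{A.5}$$

Let $r=C_z(\log z+K_*z)$ and $U=\|r\|_z^2+\|r\|_{z^*}^2$. Then $\|r\|_\infty\le2B$, and
$$w:=64B\,F_{W^*}(z)=r+\frac{K_*^\top(z\odot r)}{2B}-\frac{r\odot r}{8B}.$$
We pair each of the three terms with $z-z^*$. The first gives $D$, by (A.1).

For the second, note that $z\odot r$ sums to zero on each block. Also $\|\ell\|_\infty\le B$, so (A.2) gives $\|\ell\|_z^2\le2BD$. By (A.1),
$$\langle z-z^*,K_*^\top(z\odot r)\rangle=\langle z\odot r,r-\ell\rangle\ge\tfrac12\|r\|_z^2-\tfrac12\|\ell\|_z^2\ge\tfrac12\|r\|_z^2-BD.$$
For the third, $\langle z-z^*,r\odot r\rangle=\|r\|_z^2-\|r\|_{z^*}^2$. Combining the three,
$$\mathbb E\langle z-y,w\rangle\ge\frac D2+\frac U{8B}.$$

Next, (A.4) and $\eta\le B/2$ give $|w_i|\le\frac54|r_i|+\frac14\|r\|_z$ for every coordinate. Therefore
$$\|w\|_z^2+\|w\|_{z^*}^2\le\tfrac{25}8U+\tfrac12\|r\|_z^2\le4U.$$
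By (A.3), $\mathbb E\langle z-y,w\rangle^2\le16U$. Hence
$$\mathbb E[2Y-Y^2]\ge\frac D{64B}+\frac U{256B^2}-\frac{16U}{(64B)^2}=\frac D{64B},$$
which is (A.5).

The function $2Y-Y^2$ is concave and $D(\cdot,z^*)$ is convex. Averaging (A.5) over $z^1,\dots,z^M$ therefore gives
$$\mathbb E\big[2\langle W^*,g_t\rangle-\langle W^*,g_t\rangle^2\big]\ge\frac{\mathbb E\,D(\widehat z_t,z_t^*)}{64B}.\tag{A.6}$$

**Step III: No test gains much.** Define
$$\Psi_t=v_t^\top A_t^{-1}v_t=\max_W\{2\langle W,v_t\rangle-W^\top A_tW\}.$$
Since $A_t\succeq A_{t-1}$,
$$\Psi_t\le\Psi_{t-1}+2\langle W_t,g_t\rangle+q_t,\qquad q_t:=g_t^\top A_{t-1}^{-1}g_t\le1.$$
Taking $z'=z_t^*$ in (2.4) gives $\mathbb E\langle W_t,g_t\rangle\le1/N$. Moreover,
$$\sum_tq_t\le2\sum_t\log(1+q_t)=2\log\frac{\det A_N}{\det A_0}\le2p\log(1+N).$$
So $\mathbb E\Psi_N\le2+2p\log(1+N)$. Evaluating the maximum at $W^*$ and using (A.6),
$$\frac1{64B}\sum_t\mathbb E\,D(\widehat z_t,z_t^*)\le4p+2+2p\log(1+N).$$
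This gives the cumulative bound. The risk bound follows as in Appendix A.1. ∎

### A.3 A Family of Hard Games

Player 1 chooses $(i,\sigma)$ and player 2 chooses $(j,\tau,\omega)$, where $\sigma,\tau,\omega\in\{\pm1\}$. Put $u=\sigma e_i$ and $\beta=\eta/(2\sqrt d)$. Write $\vartheta=\sqrt d\,\theta=(\vartheta_0,\dots,\vartheta_k)$, where $d=k+1$. The payoffs have the form
$$\eta Q_\theta=\beta\,[\tau f_j(\vartheta,u)-\omega f_{\rm out}(\vartheta,u)],\tag{A.7}$$
where each $f$ is linear in ϑ and affine in $u$. The true parameter is $\vartheta^*=(1,\xi)$ for some $\xi\in\{\pm1\}^k$, so $\|\theta^*\|=1$.

We add unused variables to make $d\ge4$ a perfect square. Each construction uses a rational number $\epsilon\le1/d$. In both, the absolute coefficients of ϑ in the bracket sum to at most 2, so the features have norm at most 1.

The next lemma locates the QRE without solving for it.

**Lemma A.1 (Comparison).** Suppose $\eta Q(a,b)=G(a,b)-\log\nu^\circ(b)+\text{const}$, and let $\mu^\circ$ be uniform. If strategies $\mu',\nu'$ satisfy $G(\mu',\cdot)=0$ and $G(\cdot,\nu')=0$, then the QRE satisfies
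$$\mathrm{KL}(\mu^*\otimes\nu^*\,\|\,\mu^\circ\otimes\nu^\circ)\le\mathrm{KL}(\mu'\|\mu^\circ)+\mathrm{KL}(\nu'\|\nu^\circ).$$

*Proof.* Up to a constant, the regularized objective is $L(\mu,\nu)=G(\mu,\nu)-\mathrm{KL}(\mu\|\mu^\circ)+\mathrm{KL}(\nu\|\nu^\circ)$. Rearrange the saddle-point inequality $L(\mu',\nu^*)\le L(\mu^*,\nu')$. ∎

We write $P^\circ=\mu^\circ\otimes\nu^\circ$. On an index set of size $l\le d$, the distribution with *biases* $x_i\in[-\epsilon,\epsilon]$ gives $(i,\sigma)$ probability $(1+\sigma lx_i)/(2l)$. Under it, $\sigma e_i$ has mean $x$. Its KL divergence from uniform is at most its χ² divergence, which is at most $d^2\epsilon^2$.

### A.4 Proof of Theorem 2.7

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). Given triples $T\subset[k]$, the task is to find $\xi\in\{\pm1\}^k$ with $1+\sum_{i\in T}\xi_i=0$ for each triple.

**Construction.** Let player 1's index range over $[k]$. Player 2's index ranges over two forms for each variable and one for each triple:
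$$f_i=\vartheta_0u_i-\epsilon\vartheta_i,\qquad f_i'=\vartheta_iu_i-\epsilon\vartheta_0,\qquad f_T=\epsilon\Big(\vartheta_0+\sum_{i\in T}\vartheta_i\Big).$$
Let $q$ be the number of these forms. Set $\epsilon=\lceil16\log(3q)\rceil/\beta$ and $f_{\rm out}=\vartheta_0/\beta$. Define $\nu^\circ(j,\tau,\omega)\propto e^\omega$. Neither the game nor $P^\circ$ depends on a solution ξ.

**A solution produces play close to $P^\circ$.** Let ξ be a solution and $\vartheta^*=(1,\xi)$. All $q$ forms vanish at $u=\epsilon\xi$. Apply Lemma A.1 with $G=\beta\tau f_j$, with $\mu'$ having biases $\epsilon\xi_i$, and with $\nu'=\nu^\circ$. This gives $\mathrm{KL}(P_*\|P^\circ)\le d^2\epsilon^2$.

**Play close to $P^\circ$ reveals a solution.** Let $\theta\in\mathbb R^d$ satisfy $\mathrm{TV}(P_\theta,P^\circ)\le0.1$. Evaluate the forms at $u=\mathbb E_{\mu_\theta}[\sigma e_i]$. Then
$$\nu_\theta(j,\tau,\omega)\propto\exp(-\tau\beta f_j+\omega\vartheta_0).$$
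Since $\nu^\circ(\omega=1)>0.88$, we have $\nu_\theta(\omega=1)>0.78$. This forces $\vartheta_0>1/2$.

Let $\Xi=\sum_{j,\tau}e^{-\tau\beta f_j}$, and use the convention $\operatorname{sign}0=1$. The event $\tau=\operatorname{sign}f_j$ has probability $1/2$ under $\nu^\circ$ and at most $q/\Xi$ under $\nu_\theta$. So $\Xi\le3q$, and every form satisfies
$$|f_j|\le\log(3q)/\beta\le\epsilon/16.$$
The identity $\vartheta_0f_i'-\vartheta_if_i=\epsilon(\vartheta_i^2-\vartheta_0^2)$ now gives $\big||\vartheta_i|-\vartheta_0\big|\le1/16$. Put $\widehat\xi_i=\operatorname{sign}\vartheta_i$. For every triple,
$$\vartheta_0\Big|1+\sum_{i\in T}\widehat\xi_i\Big|\le\frac{|f_T|}\epsilon+\frac3{16}\le\frac14.$$
The integer inside the absolute value must be zero, so $\widehat\xi$ is a solution.

**The reduction.** Suppose a decoder succeeds with $N=\lceil(mnd)^c\eta^{2-\alpha}\rceil$ samples. The quantity $Nd^2\epsilon^2$ is at most $\beta^{-\alpha}$ times a polynomial in the instance size. So some polynomially large integer β makes it at most $10^{-4}$, which also ensures $\epsilon\le1/d$.

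Run the decoder on $N$ samples from $P^\circ$. If the instance is satisfiable, Pinsker's inequality shows that these data are within TV distance $0.01$ of true data, and that $\mathrm{TV}(P_*,P^\circ)\le0.01$. On true data, Markov's inequality gives $\mathrm{TV}(P_{\widehat\theta},P_*)\le0.09$ with probability at least $0.87$.

The signs of $\widehat\theta$ therefore solve the instance with probability at least $0.86$. Solutions can be checked, so NP = RP. ∎

### A.5 Proof of Theorem 2.9

**Construction.** Let $i,j\in\{0,\dots,k\}$ and $\epsilon=\beta^{-1/2}$. For $x\in\{0,1\}^k$, put $s_j=\vartheta_j$ if $x_j=1$, and $s_j=\vartheta_0$ otherwise. The game indexed by $x$ is (A.7) with
$$f_0=\vartheta_0(u_0-\epsilon),\qquad f_j=\vartheta_0u_j-s_ju_{j-1}\ \ (j\ge1),\qquad f_{\rm out}=\epsilon\vartheta_0u_k.$$
Let ρ choose $x$ uniformly.

**The play is a noisy parity.** At $\vartheta^*=(1,\xi)$, put $\chi_0=1$ and $\chi_j=s_1\cdots s_j$. Then $\chi:=\chi_k$ is the parity $\prod_{j:x_j=1}\xi_j$. Define $\nu^\circ(j,\tau,\omega)\propto e^{\chi\omega}$. Under $P^\circ$, the bit ω equals χ flipped with probability γ, and all other coordinates are uniform and independent.

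Since $\beta\epsilon^2=1$, we have $\eta Q_*=G-\chi\omega$, where
$$G=\beta\,[\tau f_j-\epsilon\omega(u_k-\epsilon\chi)].$$
Let $\mu'$ have biases $\epsilon\chi_i$. At its mean, every $f_j$ vanishes and $u_k=\epsilon\chi$. Hence $G(\mu',\cdot)=0$.

Let $\lambda=\tanh1$. Under $\nu'$, draw $(j,\tau)$ with biases $\epsilon\lambda\chi_j$. Independently draw ω as under $\nu^\circ$, so that its mean is $\lambda\chi$. Telescoping gives
$$\sum_{j=0}^k\chi_jf_j=\chi u_k-\epsilon=\chi(u_k-\epsilon\chi),$$
so $G(\cdot,\nu')=0$. By Lemma A.1, $\mathrm{KL}(P_*\|P^\circ)\le2d^2/\beta$ for all $x$ and ξ.

**The reduction.** Suppose a predictor succeeds with $N=\lceil(mnd)^c\eta^{1-\alpha}\rceil$ samples. Choose a polynomially large perfect square β with $2Nd^2/\beta\le10^{-4}$.

Take $N+1$ labeled samples $(x_t,\omega_t)$. Convert the first $N$ into games and action pairs by adding uniform $(i,\sigma,j,\tau)$. Run the predictor with fresh game $x_{N+1}$, draw $\widehat\omega$ from its output, and accept if $\widehat\omega=\omega_{N+1}$.

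With uniform labels, the acceptance probability is $1/2$. With noisy parities, the simulated data are within TV distance $0.01$ of true data, and $\mathrm{TV}(P_*,P^\circ)\le0.01$. Thus
$$\mathbb E\,\mathrm{TV}(\widehat P,P^\circ)\le\sqrt{10^{-3}}+0.02<0.06.$$
The acceptance probability is then at least $\gamma^2+(1-\gamma)^2-0.06>0.7$. This contradicts Assumption 2.8. ∎

## B Proofs for Markov Games

### B.1 Proof of Proposition 3.1

We use the covering argument of Yang and Barron (1999), with a tempered posterior. Apply Lemma 2.4 at each state, and then (3.1) and the chain rule. For every game,
$$\mathrm{KL}(P_*\|P_\theta)\le2\eta H^2\|\theta-\theta^*\|.$$
Let $\mathcal N$ be a $1/(N\eta H^2)$-net of the unit ball with $|\mathcal N|\le(3N\eta H^2)^d$. Some $\theta^0\in\mathcal N$ has $\mathrm{KL}(P_*\|P_{\theta^0})\le2/N$ in every game.

Let $o_t$ be the $t$th trajectory, and put $L_t(\theta)=\sqrt{P_\theta(o_t)/P_*(o_t)}$. Define $\pi_t(\theta)\propto\prod_{s<t}L_s(\theta)$ on $\mathcal N$. The factors involving $P_*$ cancel, so $\pi_t$ can be computed from the data. Telescoping gives
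$$\prod_t\mathbb E_{\theta\sim\pi_t}L_t(\theta)\ge|\mathcal N|^{-1}\prod_tL_t(\theta^0).$$
Take logarithms, use $1-x\le-\log x$, and take expectations:
$$\sum_t\mathbb E\,\mathbb E_{\theta\sim\pi_t}\Big[1-\sum_o\sqrt{P_\theta(o)P_*(o)}\Big]\le\log|\mathcal N|+1.$$
The bracket is at least $\mathrm{TV}^2(P_\theta,P_*)/2$. Output a draw from $\pi_t$ for a uniformly random $t$. ∎

### B.2 Proof of Theorem 3.2

If one-way functions exist, there is a polynomial-time computable family $\mathsf F_\xi:\{0,1\}^d\to\{\pm1\}$, with keys $\xi\in\{\pm1\}^d$, that is pseudorandom (Goldreich et al., 1986; Håstad et al., 1999). That is, for a uniform key, no polynomial-time oracle algorithm distinguishes it from a random function with non-negligible advantage.

**Construction.** Given $x$ and $c\in\{\pm1\}$, build a polynomial-size circuit that computes $c\,\mathsf F_\xi(x)$ from ξ. By De Morgan's laws and padding, we may take it to be layered, with binary max and min gates and leaves $\pm\xi_i$. Its depth is a fixed polynomial $\Lambda=\Lambda(d)$.

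Set $\eta=1$, $\theta^*=\xi/\sqrt d$, $L=\lceil\sqrt d(\Lambda+d)\rceil$ and $H=2+\Lambda+L$. The game indexed by $x$ proceeds as follows.

1. Player 1 announces a claim $c\in\{\pm1\}$.
2. Player 2 accepts or challenges. Acceptance leads to an absorbing state. A challenge leads to the output gate of the circuit for $(x,c)$.
3. At a max gate, player 1 chooses an input to move to. At a min gate, player 2 does.
4. At a leaf $\pm\xi_i$, play stays for $L$ steps with feature $\pm e_i$.

All other features are zero. A player whose action has no effect plays uniformly in the QRE. The game can be built from $x$ without knowing ξ.

**Equilibrium play.** The value on reaching a leaf is $\pm\xi_iL/\sqrt d$. A max gate whose inputs have values $V',V''$ has value $\log((e^{V'}+e^{V''})/2)$, which is within 1 of their maximum. The analogous statement holds at min gates.

By induction, the value $U_c$ of a challenge is within Λ of $c\,\mathsf F_\xi(x)L/\sqrt d$. So $U_c\ge d$ for the true claim and $U_c\le-d$ for the false claim.

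The true claim is therefore challenged with probability at most $e^{-d}$. The value after claim $c$ is $-\log((1+e^{-U_c})/2)$. This is nonnegative for the true claim and at most $\log2-d$ for the false one. So the false claim is made with probability at most $2e^{-d}$.

Up to TV distance $3e^{-d}$, a demonstration thus consists of the claim $\mathsf F_\xi(x)$, an acceptance, and uniformly random irrelevant actions.

**The reduction.** Query the oracle at $N$ uniform points and build such demonstrations. Run the predictor on a fresh uniform $x$, and draw a claim from its policy. Accept if the claim equals the oracle's value at $x$.

For the oracle $\mathsf F_\xi$, the acceptance probability is at least $1-\sqrt{10^{-3}}-3(N+1)e^{-d}$. For a random function, it is at most $1/2+N2^{-d}$. Since $N$ is polynomial in $d$, this contradicts pseudorandomness. ∎

### B.3 Proof of Theorem 3.3

Condition on the past and the current game. Write $\theta=\theta_t$, $\Delta=\eta(\theta-\theta^*)$ and $R=2\eta H\ge2$. Let $P'$ be the law of the first sparring trajectory, which is generated by $(\mu,\nu^*)$, and let $\mathbb E'$ be its expectation. Define
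$$c_h(s)=\mathrm{KL}(\nu_h^*(s)\|\nu_h(s))+\mathrm{KL}(\mu_h(s)\|\mu_h^*(s)),\qquad\Gamma_h(s)=\mathbb E'\Big[\sum_{l\ge h}c_l(s_l)\,\Big|\,s_h=s\Big].$$
By the chain rule, $\Gamma:=\Gamma_1(s_1)=\mathrm{KL}(P'\|P_\theta)+\mathrm{KL}(P'\|P_*)$. The triangle inequality and Pinsker's inequality give
$$\mathrm{TV}^2(P_\theta,P_*)\le\Gamma.\tag{B.1}$$
The first trajectory contributes $X'=\sum_hY_h$ to $\langle\theta-\theta^*,g_t\rangle$, where $Y_h=\langle\Delta,\psi_h(s_h,\mu,b_h)-\psi_h(s_h)\rangle$.

**Step I: The mean.** At each state, the QRE conditions give
$$Q_h^\theta(s,\mu,\nu^*)+\Omega(\mu,\nu^*)=V_h^\theta(s)+\mathrm{KL}(\nu^*\|\nu),$$
$$Q_h^*(s,\mu,\nu^*)+\Omega(\mu,\nu^*)=V_h^*(s)-\mathrm{KL}(\mu\|\mu^*).$$
Subtracting cancels the unknown entropy terms. Summing along the trajectory gives
$$\mathbb E'\Big[\sum_{l\ge h}\langle\Delta,\phi_l\rangle\,\Big|\,s_h=s\Big]=(V_h^\theta-V_h^*)(s)+\Gamma_h(s).\tag{B.2}$$
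Define
$$\varepsilon_h(s)=\langle\Delta,\psi_h(s)\rangle-(V_h^\theta-V_h^*)(s).$$
The recursion for ψ telescopes to $\mathbb E'X'=\mathbb E'\sum_h\langle\Delta,\phi_h\rangle-\langle\Delta,\psi_1(s_1)\rangle$. Therefore
$$\mathbb E'X'=\Gamma-\varepsilon_1(s_1).\tag{B.3}$$

**Step II: A bound on $\varepsilon_h$.** Every sum $\sum_{l\ge h}\langle\Delta,\phi_l\rangle$ has absolute value at most $R$. By (3.1), so does $V_h^\theta-V_h^*$. Then (B.2) gives $\Gamma_h\le2R\le R^2$.

Started from $(h,s)$, the KL divergence of $P'$ from $P_\theta$ is at most $\Gamma_h(s)$. By Pinsker's inequality, the left side of (B.2) is within $R\sqrt{2\Gamma_h(s)}$ of $\langle\Delta,\psi_h(s)\rangle$. Hence
$$\varepsilon_h^2\le\big(\Gamma_h+R\sqrt{2\Gamma_h}\big)^2\le6R^2\Gamma_h.\tag{B.4}$$

**Step III: The second moment.** Fix $s_h=s$ and put $\zeta(b)=\langle\Delta,\psi_h(s,\mu,b)\rangle$. Then $|\zeta|\le R$ and $Y_h=\zeta(b_h)-\mathbb E_\nu\zeta$. By Pinsker's inequality,
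$$\mathbb E'[Y_h^2\mid s]\le\operatorname{Var}_{\nu^*}\zeta+2R^2\,\mathrm{KL}(\nu^*\|\nu).$$
The recursions give $\langle\Delta,\psi_h(s,a,b)\rangle=(Q_h^\theta-Q_h^*+\mathbb P_h\varepsilon_{h+1})(s,a,b)$. Using the QRE conditions for ν and $\nu^*$,
$$\zeta(b)=\text{const}+\log\frac{\nu^*(b)}{\nu(b)}-Q_h^*(s,\mu-\mu^*,b)+\mathbb P_h\varepsilon_{h+1}(s,\mu,b).$$
By (3.1), $|Q_h^\theta|$ and $|Q_h^*|$ are at most $R/2$, so the log ratio has absolute value at most $2R$. Bound the three nonconstant terms by Lemma C.1, Pinsker's inequality and (B.4), respectively:
$$\operatorname{Var}_{\nu^*}\zeta\le3\Big[(2+2R)\,\mathrm{KL}(\nu^*\|\nu)+\tfrac{R^2}2\mathrm{KL}(\mu\|\mu^*)+6R^2\,\mathbb E'[\Gamma_{h+1}(s_{h+1})\mid s]\Big].$$
Since $R\ge2$, we obtain $\mathbb E'[Y_h^2\mid s]\le18R^2\Gamma_h(s)$. Also $\mathbb E'\Gamma_h(s_h)\le\Gamma$. Cauchy–Schwarz then gives
$$\mathbb E'(X')^2\le18R^2H^2\Gamma.\tag{B.5}$$

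**Step IV: Combining the two trajectories.** Exchange the players and negate the features. This negates ψ, the values and $\varepsilon_h$, and it turns the second trajectory into the first.

Let $X''$ be the second trajectory's contribution to $\langle\theta-\theta^*,g_t\rangle$, and let $\widetilde\Gamma$ be its analogue of Γ. By (B.1), (B.3) and (B.5),
$$\mathrm{TV}^2(P_\theta,P_*)\le\widetilde\Gamma,\qquad\mathbb EX''=\widetilde\Gamma+\varepsilon_1(s_1),\qquad\mathbb E(X'')^2\le18R^2H^2\widetilde\Gamma.$$
The terms $\pm\varepsilon_1(s_1)$ cancel in the mean of $X=X'+X''$. Thus
$$\mathbb EX=\Gamma+\widetilde\Gamma\ge2\,\mathrm{TV}^2(P_\theta,P_*),\qquad\mathbb EX^2\le36R^2H^2\,\mathbb EX=\kappa\,\mathbb EX.$$
Since $\|g_t\|\le4\eta H^2\le\kappa$, Lemma C.2 gives the cumulative bound. The risk bound follows as in Appendix A.1. ∎

## C Auxiliary Lemmas

Both lemmas are standard, and we include their proofs for completeness.

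**Lemma C.1.** For positive distributions $\pi,\pi'$ and $\ell=\log(\pi/\pi')$,
$$\sum_i\pi_i\ell_i^2\le(2+\|\ell\|_\infty)\,\mathrm{KL}(\pi\|\pi').$$

*Proof.* We have $\mathrm{KL}(\pi\|\pi')=\sum_i\pi_i(e^{-\ell_i}-1+\ell_i)$. So it suffices to show $e^{-x}-1+x\ge x^2/(2+|x|)$. For $x\le0$, the left side is at least $x^2/2$. For $x\ge0$, the claim is equivalent to $e^{-x}\ge(2-x)/(2+x)$, which is $\tanh(x/2)\le x/2$. ∎

**Lemma C.2 (after Hazan et al., 2007).** Run (2.2) from $\theta_1=0$ and $A_0=I$, with $\|g_t\|\le\kappa$. Put $X_t=\langle\theta_t-\theta^*,g_t\rangle$. If $\mathbb EX_t^2\le\kappa\,\mathbb EX_t$ for every $t$, then
$$\sum_{t=1}^N\mathbb EX_t\le\kappa(1+d\log(1+N)).$$

*Proof.* Let $\Phi_t=(\theta_{t+1}-\theta^*)^\top A_t(\theta_{t+1}-\theta^*)$, so $\Phi_0\le1$. The projection does not increase the distance to $\theta^*$. Hence
$$\Phi_t\le\Phi_{t-1}+\frac{X_t^2}{\kappa^2}-\frac{2X_t}\kappa+\frac{g_t^\top A_t^{-1}g_t}{\kappa^2}.$$
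The last term equals $1-\det A_{t-1}/\det A_t$. These terms therefore sum to at most $\log\det A_N\le d\log(1+N)$. Take expectations, sum over $t$, and use $\Phi_N\ge0$. ∎
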